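# Order Parameters for Faint Curves on the Image Lattice: Which High Level Knowledge Helps?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuille, Coughlan, Wu and Zhu measured the detectability of a curve by its contrast $D$ minus the entropy of its shape. Their calculation is exact on a search tree. We determine what replaces it on the image lattice when the curve is faint, for every finite-range Gibbs prior on the moves of the curve and for general imaging distributions. Only three features of the prior matter: its drift, its diffusion constant $\sigma^2$, and the histogram $\varpi$ of the local shapes to which the filters are tuned. Let $\kappa=\sum\varpi^2$. The Bayes risk of finding a curve of length $N$ among $M$ locations jumps from 0 to 1 at $\log M=N(\kappa D)^2/(3\sigma^2)$. The least mean square error in its position is asymptotic to $\zeta(3)\sigma^4/(\kappa D)^2$. An approximate prior retains the full order parameter if and only if it has the same three features as the true prior. In particular, adding a statistic by Minimax Entropy learning can lower the order parameter.

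**Keywords:** Bayesian inference, curve detection, order parameters, directed polymers, universality

## 1. Introduction

How faint can a curve be and still be found? How accurately can it be traced? Which facts about its shape must the observer know?

Consider two roads that move left or right at each step. One repeats its last move nine times in ten, and the other one time in ten. Their shapes have the same entropy. Are they equally hard to see?

Yuille et al. (2001), building on the road model of Geman and Jedynak (1996), answered such questions with an order parameter $K=D-\mathcal H$. Here $D$ is the Kullback-Leibler divergence between filter responses on and off the road, and $\mathcal H$ is the entropy per move. They found that replacing the true prior by a Minimax Entropy approximation lowers $K$ by the divergence between the two priors. Their analysis leaves out paths that partly overlap the road, and its sharp form needs a tree. For the lattice, where paths separate and rejoin, their simulations suggested a small correction.

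We show that for faint curves the lattice changes the answers completely. The order parameter and the least mean square error of position are

$$K_{\rm lat}=\frac{(\kappa D)^2}{3\sigma^2},\qquad {\rm MMSE}\sim\zeta(3)\Big(\frac{\sigma^2}{\kappa D}\Big)^2. \tag{1}$$

Here $\sigma^2$ is the diffusion constant of the road, and $\kappa=1$ for unoriented filters. Entropy does not appear: the two roads above have order parameters in the ratio $1:81$. We also characterize exactly which wrong priors lose nothing. The results hold at all lengths $N\gg D^{-2}$, however large.

The lattice problem is now known as the planted directed polymer. Arias-Castro et al. (2008) found the order of the detection threshold for a simple random walk with known start in Gaussian noise, and Chatterjee and Zeitouni (2018) studied minimax detection with unknown start. Kim and Lamacraft (2024) gave numerical and heuristic evidence that the tracking error is bounded at every contrast. McCulloch and Nahum (2026) analyze higher dimensions and misspecified models by renormalization and simulation.

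The closest work is that of Gerbino et al. (2026) on monitoring a one-dimensional walk. Their examples include the observation law that gives the log-gamma polymer of Seppäläinen (2012). We use this model to calibrate our constants, and claim no priority for it or for formulas describing its correctly specified filter. Its growth rate, and the factor $1/3$ in (1), can also be read formally from the moment exponents of Georgiou and Seppäläinen (2013) and Das and Tsai (2021). For polymers with no planted path, Alberts et al. (2014) established the weak-noise limit in a finite scaling window, and Nakashima (2019) found the weak-noise free energy. Our contributions are the proof of (1) for a general class of models and the characterization of useful knowledge.

Section 2 defines the ensemble. Section 3 shows that inference about the road is local and analyzes the solvable model. Section 4 proves (1), and Section 5 treats approximate priors. The appendices contain the limit theorems we use.

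## 2. The Bayes Ensemble

### 2.1. Roads and Images

A *prior* is a stationary Markov chain of moves $(t_n)$, of finite order $k$, on an alphabet of $Q\ge2$ consecutive integers, with all transition probabilities positive. These are the finite-range Gibbs laws, such as those produced by Minimax Entropy learning (Zhu et al., 1997). The true prior is $H$.

The road has position $X_n=t_1+\dots+t_n$ in row $n$. Its *state* $S_n$ consists of $X_n$ and the last $k$ moves.

Fix $r\ge0$. Raising $k$ if necessary, assume $k\ge r$. A *site* is a position together with a word of $r$ moves. In row $n$ the road occupies the site $s_n$ formed by $X_n$ and its last $r$ moves. We observe a response $Y_n(s)$ at every site $s$ of rows $1,\dots,N$. Given the road, the responses are independent, with law $P_{\rm on}$ at $s_n$ and law $P_{\rm off}$ elsewhere. The case $r=0$ is the pyramid of Yuille et al., and $r=1$ gives filters aligned with segments.

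Define

$$v=Et_1,\qquad \sigma^2=\lim_{n\to\infty}\frac{{\rm Var}X_n}{n}>0,\qquad \varpi=\text{law of }(t_1,\dots,t_r),\qquad\kappa=\sum_\omega\varpi(\omega)^2 .$$

### 2.2. Target in Clutter

Write $P,E$ for this ensemble and $P_0,E_0$ for pure clutter. Let $w=dP_{\rm on}/dP_{\rm off}$. For a prior $G$ on the same alphabet, put

$$Z_N^G=\sum_{\rm roads}G({\rm road})\prod_{n=1}^Nw(Y_n(s_n)),\qquad Z_N=Z_N^H .$$

This is the density, with respect to $P_0$, of the image law generated by $G$. It can be computed by dynamic programming. We call $\log Z_N^G$ the *reward*. It accounts for all paths, including those that partly overlap the road.

In the *search task* there are $M$ independent pyramids. One of them, chosen uniformly, contains a road, and we must say which. The Bayes rule picks the largest $Z_N$, and its error probability is the Bayes risk $R^*$.

### 2.3. Faint Curves

Let $D=D(P_{\rm on}\|P_{\rm off})$, $\chi^2=E_{\rm off}(w-1)^2$ and $\eta=(w-1)/\chi$. Let $\Delta=\|P_{\rm on}-P_{\rm off}\|$, where $\|\cdot\|$ is total variation distance.

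A *faint family* is a sequence of pairs $(P_{\rm on},P_{\rm off})$ with

$$\chi\to0,\qquad \sup E_{\rm off}\,\eta^4<\infty,\qquad \sup E_{\rm off}\,w^{-2}<\infty .$$

Examples are Gaussian mean shifts tending to zero, and quantized filters with $P_{\rm on}\to P_{\rm off}$ and $P_{\rm off}$ fixed and positive. Taylor expansion gives $D\sim\chi^2/2$, and Hölder's inequality gives $\Delta\asymp\chi$.

The natural units of width and length are $1/\lambda$ and $\tau$, where

$$\lambda=\frac{4\kappa D}{\sigma^2}\asymp\Delta^2,\qquad \tau=\frac1{\sigma^2\lambda^2}\asymp\Delta^{-4},\qquad\text{so that } K_{\rm lat}=\frac1{48\tau}.$$

The priors and $r$ stay fixed along a family. Constants $c,C$ may depend on them and on the moment bounds.

## 3. Road Tracking on the Lattice

### 3.1. A Coarse Tracker

We first show that a road with known start can be followed at any contrast. We apply the strip statistic of Arias-Castro et al. (2008) at a sequence of scales.

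**Lemma 1.** *Let $\Delta>0$. There is an estimate $\hat X_n$, based on rows $1,\dots,n$, such that for all $n$ and $u>0$,*
$$P(|\hat X_n-X_n|>u\Delta^{-2})\le Ce^{-c\sqrt u}.$$

**Proof:** The score $g=1\{w>1\}-P_{\rm off}(w>1)$ has mean $\Delta$ on the road and mean $0$ off it. Put
$$U_i=X_i-vi,\qquad m_j=2^j\lceil\Delta^{-4}\rceil,\qquad b_j=2^{2j/3}\Delta^{-2}.$$

Set $y_j=0$ whenever $m_j\ge n$. For smaller $j$, let $T_j(y)$ be the sum of $g$ over the sites in rows $n-m_j<i\le n$ whose positions $x$ satisfy $|x-vi-y|\le2b_j$. Working downwards in $j$, let $y_j$ maximize $T_j(y)$ over $y\in b_j\mathbb Z$ with $|y-y_{j+1}|\le6b_j$. Set $\hat X_n=vn+y_0$.

If $m_j\ge n$, call level $j$ *good* when $|U_n|\le b_j$. Otherwise call it good when:

- $|U_i-U_n|\le b_j$ for $n-m_j<i\le n$; and
- at each of the at most 23 grid points within $11b_j$ of $U_n$, the statistic $T_j$ differs from its mean given the road by less than $m_j\Delta/2$.

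By (A1) and Hoeffding's inequality, level $j$ fails with probability at most
$$Ce^{-cb_j^2/m_j}+Ce^{-c\Delta^2m_j/b_j}\le Ce^{-c2^{j/3}}.$$

Suppose $m_j<n$, level $j$ is good, and $|y_{j+1}-U_n|\le3b_{j+1}<5b_j$. Some candidate is within $b_j/2$ of $U_n$. Its strip contains the road, so its statistic exceeds $m_j\Delta/2$. The strip of a candidate farther than $3b_j$ from $U_n$ misses the road, so its statistic is below $m_j\Delta/2$. Hence $|y_j-U_n|\le3b_j$.

If all levels from $j$ upwards are good, induction gives $|y_0-U_n|\le3b_j+6\sum_{i<j}b_i\le14b_j$. Summing the failure probabilities proves the lemma. □

### 3.2. Inference Is Local

The next lemma lets us pass from windows of a few units $\tau$ to roads of any length. Let $n\ge m$. We consider two cases.

- *Interior row.* Here $n+m\le N$. Let $\pi$ be the posterior of $(S_n,S_{n+1})$, and let $\pi^\circ$ be its posterior when $S_{n-m}$ and $S_{n+m}$ are also revealed.
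- *Last row.* Here $n=N$. Let $\pi$ be the posterior of $S_n$, and let $\pi^\circ$ be its posterior when $S_{n-m}$ is also revealed.

**Lemma 2.** *With $T=m\Delta^4$, in both cases and uniformly in $n$ and $N$,*
$$E\|\pi-\pi^\circ\|\le Ce^{-cT^{1/3}}+C/m .$$
*For $k=0$ this holds whenever $\Delta>0$. For $k\ge1$ it holds eventually along any faint family on which $T$ is bounded.*

**Proof:** We may assume $T\ge1$. Let $S'$ be a sample from the posterior. Given the image, $S$ and $S'$ are independent copies of one Markov chain.

Suppose their states meet in both $(n-m,n]$ and $(n,n+m]$. Exchange the two paths between the first and last of these meetings. This is a measure-preserving involution. It fixes $S_{n\pm m}$ and exchanges $(S_n,S_{n+1})$ with $(S'_n,S'_{n+1})$. Therefore $E\|\pi-\pi^\circ\|$ is at most the probability that one of the intervals contains no meeting. For the last row, use only the first interval and exchange the paths from the first meeting onwards.

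Let $I$ be one of the intervals, and let $\mathcal A$ be the event of no meeting in $I$. Let $\mu$ be the posterior given the rows outside $I$. Put $W(S')=\prod_{i\in I}w(Y_i(s'_i))$ and $Z=\int W\,d\mu$. The full posterior is $W\mu/Z$.

*The denominator is large.* This step is a form of the change of measure used by Lacoin (2010). Take the strip over $I$ with slope $v$ and half-width $T^{2/3}\Delta^{-2}$, starting at the estimate of Lemma 1 for the row preceding $I$. Test whether the sum of $g$ over the strip exceeds $m\Delta/2$.

By Lemma 1, (A1) and Hoeffding's inequality, the test fails with probability at most $\delta=Ce^{-cT^{1/3}}$. If the rows of $I$ are replaced by pure clutter, it succeeds with probability at most $\delta$. Since $Z$ is the likelihood ratio between these two image laws,
$$P(Z\le R)\le(1+R)\delta\qquad\text{for all }R>0 .$$

*Paths that miss the road have little weight.* Given the road and the rows outside $I$, the mean of $W(S')$ is $(1+\chi^2)^L$, where $L$ counts the sites that $S'$ shares with $S$ in $I$. If $k=0$, then $L=0$ on $\mathcal A$, and this mean is $1$.

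If $k\ge1$, discard those $S'$ whose prior transition probability between the two end states of $I$ is below $m^{-2}$. Since $S'$ has the prior law and only $Cm$ end states are reachable, this costs probability at most $C/m$. Under $\mu$, the path in $I$ given its end states is a prior bridge. For the remaining end states, bridge probabilities are at most $m^2$ times those of the unconditioned chain.

After each shared site, the unconditioned chain copies the next $k$ moves of $S$ with probability at least some $c_0>0$, and the states then meet. So it assigns probability at most $(1-c_0)^{j/k-1}$ to $\mathcal A\cap\{L\ge j\}$. The expected weight of the remaining paths in $\mathcal A$ is therefore at most
$$e+m^2\sum_{j>\chi^{-2}}(1+\chi^2)^j(1-c_0)^{j/k-1}.$$
This is eventually below $3$, since $m=O(\chi^{-4})$.

In all cases $P(\mathcal A)\le(1+R)\delta+3/R+C/m$. Take $R=\delta^{-1/2}$. □

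### 3.3. A Solvable Model

Let $k=r=0$, and let each move be $1$ with probability $p$ and $0$ with probability $q=1-p$. Let $P_{\rm on}$ and $P_{\rm off}$ be unit-scale gamma laws with shapes $\theta$ and $\theta+1$. Then $w(y)=\theta/y$ and $D=\log\theta-\psi(\theta)$, where $\psi$ is the digamma function. As $\theta\to\infty$ this is a faint family, with $D\sim1/(2\theta)$.

Put $\alpha=p\theta$ and $\beta=q\theta$. Below, $\Gamma_a$ denotes an independent gamma variable of shape $a$.

**Theorem 1.** *Fix $\theta>0$.*

*(a) As $N\to\infty$,*
$$\frac1NE\log Z_N\to K_\theta=p(\log\alpha-\psi(\alpha))+q(\log\beta-\psi(\beta))-\frac1\theta .$$

*(b) Let $p=1/2$ and $n,N-n\to\infty$. The posterior of the segment label $X_n+X_{n+1}$, centred at its true value, converges in law in $\ell^1(\mathbb Z)$ to the probability vector proportional to $e^{V_j}$. Here $V_0=0$, and the outward steps of $V$ on both sides are independent copies of $\log(\Gamma_\alpha/\Gamma_{\alpha+1})$.*

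*(c) Compute the posterior of $X_N$ using $p'=1-q'\in(0,1)$ in place of $p$. The error of a sample from it is tight as $N\to\infty$ if*
$$\psi(\alpha)-\psi(\beta+1)<\log(p'/q')<\psi(\alpha+1)-\psi(\beta). \tag{2}$$
*Otherwise its absolute value tends to infinity in probability. In particular, the uniform prior tracks the road exactly when $\theta|p-q|<1$.*

**Proof:** We use a size-biased form of the stationarity found by Seppäläinen (2012). It resembles the random-walking shocks of Belitsky and Schütz (2002).

*A stationary profile.* For $z\in\mathbb Z$, let $\mathcal L_z$ be the law of an array of independent variables
$$A(x)\sim\Gamma_{\alpha+1\{x>z\}},\qquad B(x)\sim\Gamma_{\beta+1\{x<z\}},\qquad x\in\mathbb Z.$$
Associate with the array a positive function $F$ satisfying
$$\frac{F(x)}{F(x-1)}=\frac{pB(x-1)}{qA(x)}. \tag{3}$$
The right side equals $d\mathcal L_x/d\mathcal L_{x-1}$, so $F$ is the likelihood function for $z$. Normalize by $F(z)=1$. The outward ratios are independent likelihood ratios, so $EF(z+j)^{1/2}=\varrho^{|j|}$ for some $\varrho<1$. Hence $0\le E\log\sum F<\infty$.

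Now move the road from $z$ to $z'=z+t$, draw a new row $Y$, and update:
$$F'(x)=\frac{\theta}{Y(x)}\big[pF(x-1)+qF(x)\big]. \tag{4}$$
Put $\rho(x)=A(x)/(A(x)+B(x-1))$, $A'=\rho Y$ and $B'=(1-\rho)Y$. Then
$$F'(x)=\frac{\alpha F(x-1)}{A'(x)}=\frac{\beta F(x)}{B'(x)}, \tag{5}$$
so $F',A',B'$ satisfy (3).

Given $t$, the $\rho(x)$ are independent. Their law is ${\rm Beta}(\alpha,\beta+1)$ to the left of $z'$ and ${\rm Beta}(\alpha+1,\beta)$ to its right. At $z'$, averaging over $t$ gives
$$q\,{\rm Beta}(\alpha,\beta+1)+p\,{\rm Beta}(\alpha+1,\beta)={\rm Beta}(\alpha,\beta).$$
At every position the two beta parameters add up to the shape of $Y(x)$. By the beta-gamma identity, $(A',B')$ centred at $z'$ has law $\mathcal L_0$. Thus the profile seen from the road is stationary.

*(a)* By (5), the mean of $\log(F'(z')/F(z))$ is
$$q[\log\beta-\psi(\beta+1)]+p[\log\alpha-\psi(\alpha+1)]+\psi(\theta+1)-\psi(\theta)=K_\theta .$$
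Run (4) from an independent stationary profile $F_0$ with $F_0(0)=1$. Then $E\log\sum F_N=NK_\theta+E\log\sum F_0$.

Let $Z_N(x)$ be the part of $Z_N$ due to roads ending at $x$. It solves (4) starting from a unit mass at $0$, so $Z_N(x)\le F_N(x)$. Since $Z_N=dP/dP_0$,
$$E\Big[\sum F_N\big/Z_N\ \Big|\ F_0\Big]=E_0\Big[\sum F_N\ \Big|\ F_0\Big]=\sum F_0 .$$
Jensen's inequality now gives $0\le E\log Z_N-NK_\theta\le E\log\sum F_0$.

*(b)* Consider an auxiliary experiment on rows $n-m<i\le n+m$. Let $X_{n-m}$ be uniform on a long interval. Supply an array with law $\mathcal L_{X_{n-m}}$ as side information, and likewise a reflected array centred at $X_{n+m+1}$.

As the interval grows, the centred posterior of the label $j$ converges in $\ell^1$ to the normalization of
$$F_n(\lfloor j/2\rfloor)\,\tilde F_{n+1}(\lceil j/2\rceil),$$
where $\tilde F$ obeys the reflected recursion backwards in time. Centred at $X_n$ and $X_{n+1}$ respectively, the two factors are independent and stationary. Each outward step in $j$ moves exactly one argument outwards. For $p=1/2$ this is the law stated in (b).

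The proof of Lemma 2 applies to the auxiliary experiment, with a bound that tends to zero as $m\to\infty$, uniformly in the length of the interval. Only the centring of the strips changes. Use $\arg\max F_{n-m}$ for the first strip and add $pm$ for the second. The errors are $O_P(\sqrt m)$, while the strips have width of order $m^{2/3}$.

The centred $\pi^\circ$ has the same law in the auxiliary experiment and in the pyramid. Letting $m\to\infty$ proves (b). The last-row version of the argument shows, for every $p$, that $Z_N(X_N+\cdot)/Z_N$ converges in law to $F_0/\sum F_0$.

*(c)* The wrong posterior is proportional to $e^{hx}Z_N(x)$, where $e^h=p'q/(q'p)$. Condition (2) says that the random walk $hj+\log F_0(j)$ has negative outward drift on both sides. So $\sum_je^{hj}F_0(j)$ is almost surely finite under (2), and almost surely infinite otherwise.

In the infinite case, the convergence just proved shows that the mass of every bounded window around $X_N$ tends to zero. In the finite case, the mass at distance greater than $u$ is at most
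$$\frac{F_N(X_N)}{Z_N(X_N)}\sum_{|j|>u}e^{hj}\frac{F_N(X_N+j)}{F_N(X_N)} .$$
The first factor is tight, because its mean given $F_0$ is at most $E_0[\sum F_N\mid F_0]=\sum F_0$. The second has a law independent of $N$ and vanishes as $u\to\infty$. □

## 4. Order Parameters for Faint Curves

In a window of length comparable to $\tau$, all faint models have the same limit. The following lemma makes this precise. It is proved in Appendix B.

Fix $T>0$ and let $m/\tau\to T$ along a faint family. Let $\Lambda$ be the law of the road in rows $0,\dots,m$, started from a given state with $X_0=0$. It is either *free* or a *bridge* to a given state $S_m$. For bounded continuous $f$, put
$$Z[f]=E_\Lambda\Big[f\big(\lambda(X_n-vn)\big)\prod_{0<i<m}w(Y_i(s_i))\Big],\qquad n=\lfloor m/2\rfloor .$$

**Lemma 3.** *(a) Eventually $E_0Z[1]^2+E_0(\log Z[1])^2\le C_T$, uniformly in the given states. For bridges we require $|X_m/m-v|\le c_1$, where $c_1>0$ depends only on the prior.*

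*(b) For bridges, suppose $\lambda(X_m-vm)\to u$. Under $P_0$ the variables $Z[f]$ converge jointly in law. The limit depends only on $T$ in the free case, and only on $T$ and $u$ for bridges.*

*(c) In the setting of (b), if $G$ and $H$ have the same $v,\sigma^2,\varpi$, then $E_0(Z^G[1]-Z^H[1])^2\to0$.*

Lemmas 2 and 3 together allow us to read the constants for every model from the solvable one.

### 4.1. The Phase Transition

**Theorem 2.** *Along any faint family with $ND^2\to\infty$,*
$$\frac{\log Z_N}{NK_{\rm lat}}\to1\quad\text{in }L^1(P).$$
*Consequently, for every $\epsilon>0$, the search task has $R^*\to0$ if $\log M\le(1-\epsilon)NK_{\rm lat}$, and $R^*\to1$ if $\log M\ge(1+\epsilon)NK_{\rm lat}$.*

**Proof:** Let $m=\lfloor\tau\rfloor$, and let block $j$ consist of the rows in $(jm,(j+1)m]$. For a law $\mu$ on the states in row $jm$, let $Z^\mu$ be the likelihood ratio of block $j$ for a road started from $\mu$. It is linear in $\mu$. By Lemma 3(a), in $L^2(P_0)$,
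$$\|Z^\mu\|_2\le C,\qquad\|Z^\mu-Z^{\mu'}\|_2\le C\|\mu-\mu'\| .$$
Put $\Phi(\mu)=E_0[Z^\mu\log Z^\mu]$. The inequality
$$|x\log x-y\log y|\le C|x-y|^{1/2}+C|x-y|(1+x+y)$$
gives $|\Phi(\mu)-\Phi(\mu')|\le C\|\mu-\mu'\|^{1/2}$.

Let $\mu_j$ be the law of $S_{jm}$ given the rows up to $jm$. For $j\ge\ell$, let $\mu_j^\ell$ be its law when $S_{(j-\ell)m}$ is also given. Put $\xi_j=\log Z^{\mu_j}$ and $\xi_j^\ell=\log Z^{\mu_j^\ell}$.

Each of these is the logarithm of a true conditional density of block $j$. So their means are $E\Phi(\mu_j)$ and $E\Phi(\mu_j^\ell)$, and their second moments are bounded. Also
$$E(\xi_j-\xi_j^\ell)_+\le E\big(e^{\xi_j-\xi_j^\ell}-1\big)_+\le E\|\mu_j-\mu_j^\ell\| .$$
Lemma 2 therefore gives, uniformly in $j\ge\ell$,
$$E|\xi_j-\xi_j^\ell|\le\epsilon_\ell+o(1),\qquad\text{where }\epsilon_\ell\to0\text{ as }\ell\to\infty.$$

The variable $\xi_j^\ell$ is the difference between the rewards of $\ell+1$ blocks and of $\ell$ blocks, started from a known state. By Lemma 3(a,b), its mean tends to a number $\gamma_\ell$ that is the same for every model.

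If $|j-j'|\ge\ell+2$, then $\xi_j^\ell$ and $\xi_{j'}^\ell$ depend on independent noise and on moves at least $m-k$ rows apart. The chain mixes geometrically, so their covariance tends to zero uniformly.

Now $\log Z_N=\sum_j\xi_j$, apart from an incomplete block whose contribution is bounded in $L^1$. Since $N/m\to\infty$, we obtain
$$\limsup E\Big|\frac\tau N\log Z_N-\gamma_\ell\Big|\le\epsilon_\ell. \tag{6}$$

Apply (6) to the solvable model with $p=1/2$ and $\theta\to\infty$. Let $N$ grow fast enough that $E\log Z_N\sim NK_\theta$. The expansion $\log a-\psi(a)=1/(2a)+1/(12a^2)+O(a^{-4})$ gives
$$K_\theta\sim\frac1{12pq\theta^2}\sim\frac{D^2}{3\sigma^2}=\frac1{48\tau}.$$
Hence $\gamma_\ell\to1/48$ as $\ell\to\infty$. Returning to (6) for a general model proves the first assertion.

For the search task, $P_0(Z_N\ge e^\gamma)\le e^{-\gamma}$ gives
$$R^*\le P(Z_N\le e^\gamma)+Me^{-\gamma}. \tag{7}$$
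Conversely, let $Z^{(i)}$ be the likelihood ratio of pyramid $i$. Any rule succeeds with probability
$$\frac1M\sum_iE_0\big[Z^{(i)}1\{\text{rule picks }i\}\big]\le P(Z_N>e^\gamma)+\frac{e^\gamma}M .$$
Take $\gamma=(1-\epsilon/2)NK_{\rm lat}$ in the first bound and $\gamma=(1+\epsilon/2)NK_{\rm lat}$ in the second. □

So a faint road becomes detectable among $M$ locations at length $3\sigma^2\log M/(\kappa D)^2$, although its tree parameter $K$ is negative.

### 4.2. The Accuracy of the Best Estimate

Let $X'_n$ be a posterior sample, and let $\nu$ be the law of $\lambda(X'_n-X_n)$ given the road and the image. Let $\nu_\infty$ be the random probability measure with density proportional to $e^{\mathbb W(u)-|u|/2}$, where $\mathbb W$ is a standard two-sided Brownian motion. This is the posterior in the classical change-point problem. Rubin and Song (1995) proved that
$$E\Big(\int u\,\nu_\infty(du)\Big)^2=16\zeta(3). \tag{8}$$

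**Theorem 3.** *Along any faint family with $nD^2\to\infty$ and $(N-n)D^2\to\infty$, the measure $\nu$ converges in law to $\nu_\infty$ in the weak topology. Moreover,*
$$E\big(X_n-E[X_n\mid Y]\big)^2\sim\zeta(3)\,\frac{\sigma^4}{(\kappa D)^2}.$$

**Proof:** Let $\Psi$ be a bounded function on probability measures, Lipschitz for the Prokhorov metric. Let $m=\lfloor T\tau\rfloor$, and define $\nu^\circ$ as $\nu$ but with $S_{n\pm m}$ revealed. By Lemma 2,
$$\lim_{T\to\infty}\ \limsup\,|E\Psi(\nu)-E\Psi(\nu^\circ)|=0. \tag{9}$$

Given the two revealed states, the rescaled position $z$ in row $n$ and the intervening responses have joint law $Z(dz)P_0(dY)$. Here $Z$ is the random measure $f\mapsto Z[f]$ of Lemma 3, for a bridge of length $2m$. The conditional mean of $\Psi(\nu^\circ)$ is therefore
$$E_0\int\Psi\big(Z(z+\cdot)/Z[1]\big)\,Z(dz).$$

The mean measure of $Z$ converges weakly, by (A2). Together with Lemma 3(b), this shows that $Z$ converges in law as a finite measure. The integral above is a continuous function of $Z$, taken to be zero at $Z=0$, and it is bounded by a constant times $Z[1]$. By Lemma 3(a), its expectation converges.

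The rescaled displacement between the revealed states converges in law to $N(0,2T)$. Averaging over it shows that $E\Psi(\nu^\circ)$ has a limit that is the same for every model. By (9), it now suffices to prove $E\Psi(\nu)\to E\Psi(\nu_\infty)$ for one model.

Take the solvable model with $p=1/2$ and $\theta\to\infty$. Let $n$ and $N-n$ grow fast enough that we may use the limit in Theorem 1(b). Here $\lambda\sim4/\alpha$, and a step of $V$ corresponds to half a pixel. One unit of $u$ thus contains asymptotically $\alpha/2$ steps. Each step has mean $-1/\alpha$, variance asymptotic to $2/\alpha$, and fourth moment $O(\alpha^{-2})$. By Donsker's theorem, the rescaled $V$ converges to $\mathbb W(u)-|u|/2$ on compact sets.

For the tails, note that
$$\varrho=Ee^{V_1/2}=\frac{\Gamma(\alpha+1/2)^2}{\Gamma(\alpha)\Gamma(\alpha+1)}\le1-\frac c\alpha .$$
By the maximal inequality for nonnegative martingales, $e^{V_j}\le R^2\varrho^{2|j|}$ for all $j$ with probability at least $1-2/R$. Hence the normalized measures converge to $\nu_\infty$. This proves the first assertion.

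Finally, $(X'_n,Y)$ has the same law as $(X_n,Y)$. Lemma 1 then gives
$$E\int u^4\,\nu(du)\le16\lambda^4E(\hat X_n-X_n)^4\le C .$$
So $E(\int u\,\nu(du))^2$ converges to (8). This quantity is $\lambda^2$ times the mean square error. □

## 5. High-Level and Generic Models

### 5.1. The Cost of the Wrong Prior

Suppose that roads are generated by $H$ but the observer computes with a generic prior $G$. We regard both as chains of the same order $k$. Following Yuille et al., we judge $G$ by the expected reward that it gives the target. Its order parameter is
$$K_G=\frac1NE\log Z_N^G .$$

Let $\rho_n^G$ be the law that $G$ assigns to the site $s_n$, given the rows before $n$. This is the prediction made by a tracker that uses $G$.

**Theorem 4.** *Take any faint family with $ND^2\to\infty$.*

*(a) If $G$ and $H$ have the same $v$, $\sigma^2$ and $\varpi$, then $K_G/K_H\to1$. Choosing the largest $Z_N^G$ solves the search task whenever $\log M\le(1-\epsilon)NK_{\rm lat}$, and*
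$$\frac1N\sum_{n=1}^NE\|\rho_n^G-\rho_n^H\|\to0. \tag{10}$$

*(b) If $G$ and $H$ differ in any of $v$, $\sigma^2$, $\varpi$, then $\limsup K_G/K_H<1$.*

**Proof:** The quantity $\mathcal D_N=N(K_H-K_G)$ is the divergence between the image laws generated by $H$ and by $G$. By Theorem 2, $K_G/K_H\to1$ is equivalent to
$$\mathcal D_N=o(N/\tau). \tag{11}$$

*Step 1: agreement of the three features implies (11).* Let $m=\lfloor T\tau\rfloor$. Extend the image to a whole number of blocks of length $m$, and add $S_0,S_m,S_{2m},\dots$ to the data. This can only increase the divergence. By the chain rule,
$$\mathcal D_N\le C+\Big(\frac Nm+1\Big)\Big(E\log\frac{H(S_m\mid S_0)}{G(S_m\mid S_0)}+E\,d(S_0,S_m)\Big),$$
where $d$ is the divergence between the two laws of rows $1,\dots,m-1$ given the end states. Row $m$ contributes nothing once $S_m$ is given.

By (A2) and (A3), the first expectation is bounded by a constant independent of $T$. For the second, let $Z^H$ and $Z^G$ be the bridge likelihood ratios. Bounding the divergence by its symmetrization gives
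$$d\le E_0\big[(Z^H-Z^G)(\log Z^H-\log Z^G)\big]\le\|Z^H-Z^G\|_2\big(\|\log Z^H\|_2+\|\log Z^G\|_2\big).$$

By Lemma 3, $d\le C_T$ when $|X_m/m-v|\le c_1$, and $d\to0$ when $\lambda(X_m-vm)$ stays bounded. The event $|X_m/m-v|>c_1$ has probability at most $Ce^{-cm}$. On it, $d$ is at most the divergence between the two prior bridges, which is at most $Cm$.

Hence $Ed\to0$, and $\limsup\tau\mathcal D_N/N\le C/T$. Since $T$ is arbitrary, (11) follows.

*Step 2: consequences of (11).* We have $E(\log Z_N^G-\log Z_N)_+\le E[Z_N^G/Z_N]=1$. With (11) and Theorem 2, this gives $\log Z_N^G/(NK_{\rm lat})\to1$ in $L^1$. The bound (7) applies to the rule based on $Z_N^G$, because $E_0Z_N^G=1$. This proves the claim about search.

Given the earlier rows, the two models assign to row $n$ the densities
$$a=\sum_s\rho_n^H(s)\,w(Y_n(s)),\qquad b=\sum_s\rho_n^G(s)\,w(Y_n(s)).$$
Put $x=\chi^2\|\rho_n^H-\rho_n^G\|_2^2$. Integrating over row $n$, we have $E_0(a-b)^2=x$ and $E_0(a-b)^4\le Cx^2$. By the Cauchy-Schwarz inequality,
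$$x^2\le E_0(\sqrt a-\sqrt b)^2\cdot E_0\big[2(a-b)^2(a+b)\big]\le Cx\,E_0(\sqrt a-\sqrt b)^2 .$$
Divergence dominates squared Hellinger distance, so the conditional divergence of row $n$ is at least $cx$. The chain rule and (11) give
$$\sum_nE\|\rho_n^H-\rho_n^G\|_2^2=o(N\chi^2).$$

Let $A$ be the set of sites within distance $u\Delta^{-2}$ of $\hat X_{n-1}$, where $u\ge1$. Then $|A|\le Cu\chi^{-2}$, and
$$\|\rho_n^H-\rho_n^G\|\le\rho_n^H(A^c)+|A|^{1/2}\|\rho_n^H-\rho_n^G\|_2 .$$
By Lemma 1, the first term has mean at most $Ce^{-c\sqrt u}$. Average over $n$, pass to the limit, and let $u\to\infty$. This proves (10), using only (11).

*Step 3: (11) implies agreement of the three features.* If the conclusion of (b) fails, then (11) holds along a subsequence, and so does (10).

Fix $T$ and let $m=\lfloor T\tau\rfloor$. By averaging over $n$, we can choose a row $n$ with two properties. The expected conditional divergences of rows $n,\dots,n+m-1$ have sum $o(1)$, and the terms of (10) at $n$ and $n+m$ are $o(1)$.

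Form two laws as follows. Draw the rows before $n$ from the true ensemble. Then draw the road and the later rows from their conditional law, under $H$ for the first law and under $G$ for the second.

The joint distributions of $s_n$ and the rows before $n$ differ by $o(1)$ in total variation. By Pinsker's inequality, so do the joint distributions of $s_{n+m}$ and the rows before $n+m$.

The first fact and Lemma 1 show that $X_n-\hat X_{n-1}=O_P(\Delta^{-2})$ under both laws, with limiting tail bounds independent of $T$. After row $n$ the road follows the respective prior. So under either law,
$$\frac{X_{n+m}-\hat X_{n-1}}{\sqrt m}=v\sqrt m+\sigma\,\mathcal N+O_P(T^{-1/2}),$$
where $\mathcal N$ is asymptotically standard normal and $v,\sigma$ belong to that prior. The law of the word in $s_{n+m}$ tends to that prior's $\varpi$.

By the second fact, both the displayed variable and the word have asymptotically the same distribution under the two laws. Hence the drifts agree and the histograms agree. Letting $T\to\infty$ shows that the variances agree. □

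### 5.2. Minimax Entropy Projections

Let $G$ be the maximum entropy prior with the same histogram of $j$ consecutive moves as $H$, where $j\ge\max(r,1)$. This is an Amari projection in the sense of Yuille et al. It has the right $v$ and $\varpi$. By Theorem 4, it loses nothing exactly when it also has the right $\sigma^2$, whatever its divergence from $H$.

On the tree, each added statistic can only raise the order parameter. On the lattice this is false. Let $r\le1$, take moves in $\{0,1\}$, and put $\varepsilon_n=2t_n-1$. Define $H$ by
$$E[\varepsilon_n\mid\text{past}]=\tfrac49\varepsilon_{n-1}-\tfrac13\varepsilon_{n-2}.$$
The correlations at lags one and two are $1/3$ and $-5/27$, and the innovation variance is $64/81$. Hence
$$\sigma_H^2=\frac14\cdot\frac{64/81}{(1-4/9+1/3)^2}=\frac14 .$$

The uniform prior has the same $v$, $\sigma^2$ and $\varpi$, so it is asymptotically optimal. The next projection learns the histogram of pairs of moves. It is the first-order chain with correlation $1/3$, and it has $\sigma^2=1/2$. It is closer to $H$ in divergence than the uniform prior is, yet by Theorem 4(b) it loses a fixed fraction of the order parameter.

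## 6. Summary and Conclusions

For faint curves on the lattice, the detection threshold and the attainable accuracy are given by the universal formulas (1). Knowledge of shape raises the leading order parameter exactly when it corrects the drift, the diffusion constant, or the histogram seen by the filters. This suggests including the long-range variance among the statistics that a generic model is trained to match.

The analysis assumes that responses are independent given the road, and it concerns rewards summed over paths. Correlated clutter and the single best path are not covered. When a generic prior loses part of its expected reward, we have not determined the size of the loss or its threshold in the search task.

## Appendix A: Limit Theorems for the Prior

Conditionally on any $S_0$,
$$P\Big(\max_{i\le m}|X_i-vi|>u\Big)\le Ce^{-cu^2/m}. \tag{A1}$$
This is Azuma's inequality, since $X_i-vi$ is within a bounded distance of a martingale with bounded increments.

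Arbitrarily long runs of each of two consecutive letters are possible. Hence $\sigma^2>0$ and the sums $X_m$ are aperiodic. Let $\varpi_k$ be the stationary law of $k$ moves. The local limit theorem for finite Markov chains (see Guivarc'h and Hardy, 1988) states that
$$\sqrt m\,P\big(S_m=(x,\omega)\mid S_0\big)=\frac{\varpi_k(\omega)}{\sqrt{2\pi\sigma^2}}\,e^{-(x-vm)^2/(2\sigma^2m)}+o(1), \tag{A2}$$
uniformly in $x,\omega,S_0$. Its spectral proof is uniform over compact sets of priors of order $k$. In particular, all $m$-step transition probabilities are at most $C/\sqrt m$.

We need two consequences. Tilt the transition matrix by $e^{ht}$ and normalize it using its Perron eigenvector and eigenvalue $e^{\phi(h)}$. The result is a prior with the same bridges and with drift $\phi'(h)$. Since $\phi''(0)=\sigma^2>0$, for $|x/m-v|\le c_1$ we can solve $\phi'(h)=x/m$ with $|h|\le C|x/m-v|$.

For large $m$, (A2) shows that the tilted chain reaches $(x,\omega)$ with probability at least $c/\sqrt m$. Undoing the tilt and using $\phi(h)\ge hv$ gives
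$$P\big(S_m=(x,\omega)\mid S_0\big)\ge cm^{-1/2}e^{-C(x-vm)^2/m}. \tag{A3}$$
This extends to all reachable states, because each has probability at least $e^{-Cm}$.

Next, let $\Lambda$ be free, or a bridge with $|X_m/m-v|\le c_1$. Let $0=i_0<i_1<\dots<i_j<i_{j+1}=m$. The Markov property, applied to the tilted chain in the bridge case, gives
$$\Lambda(s_{i_1}=z_1,\dots,s_{i_j}=z_j)\le C^{j+1}\sqrt m\prod_{l=1}^{j+1}(i_l-i_{l-1})^{-1/2}. \tag{A4}$$

## Appendix B: Polynomial Chaos

We use the following case of Theorem 2.3 of Caravenna et al. (2017).

**Chaos Theorem.** *Let independent variables with mean $0$, variance $1$ and uniformly integrable squares be indexed by cells of $\mathbb R^2$ of equal area $a\to0$. Consider multilinear polynomials in these variables. Suppose that the coefficients of each degree $j$, multiplied by $a^{-j/2}$ and viewed as step functions, converge in $L^2$. Suppose also that the sum of the squared coefficients of degree above $j$ tends to zero as $j\to\infty$, uniformly. Then the polynomials converge in law to the Wiener chaos series with the limiting kernels. The convergence holds jointly for finitely many polynomials.*

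**Proof of Lemma 3:** *Second moments.* Let $L$ count the sites in rows $0<i<m$ shared by two independent roads with law $\Lambda$. Expand the power and use (A4). For fixed $A$,
$$E_{\Lambda\otimes\Lambda}(1+A\chi^2)^L\le\sum_{j\ge0}(A\chi^2)^jC^{j+1}\sqrt m\sum_{i_1<\dots<i_j}\prod_{l=1}^{j+1}(i_l-i_{l-1})^{-1/2}\le C\sum_{j\ge0}\frac{(C'A\chi^2\sqrt m)^j}{\Gamma((j+1)/2)}. \tag{B1}$$
The last step compares the inner sum with a Dirichlet integral. The result is bounded, since $\chi^2\sqrt m=O(\sqrt T)$. For $A=1$ the left side is $E_0Z[1]^2$.

*Convergence.* Substituting $w=1+\chi\eta$ expresses $Z[f]$ as a multilinear polynomial. Its coefficients of degree $j$ are
$$\chi^jE_\Lambda[f;\ s_{i_1}=z_1,\dots,s_{i_j}=z_j].$$
Represent position $x$ in row $i$ by a cell of size $\tau^{-1}\times\lambda$ at $(i/\tau,\lambda(x-vi))$. Place the cells for different words in disjoint translates of the time strip.

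Fix distinct rescaled times in $(0,T)$, all different from $T/2$. By (A2), the joint density of the rescaled sites at these times and the rescaled position at time $T/2$ converges pointwise. Its limit is $\prod_l\varpi(\omega_l)$ times the corresponding density for Brownian motion, or for the Brownian bridge to $u$.

Scheffé's lemma gives convergence in $L^1$, and this persists after integrating against $f$. By (A4), the resulting kernels are bounded by $C_T^{j+1}\|f\|_\infty$ times the product of the inverse square roots of the rescaled time gaps. So they converge in $L^2$ of the space variables. Their squared norms obey the same bound with $\|f\|_\infty^2$, and this bound is integrable over the times. Dominated convergence gives convergence in $L^2$ of all variables.

The normalization contributes the factor $(\chi^2\lambda\tau)^{j/2}\to(2\kappa)^{-j/2}$. The tail condition follows from (B1) with $A=2$. The Chaos Theorem therefore applies.

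Let $\Xi_\omega$ be the limiting white noise for the word $\omega$. These noises enter only through $\kappa^{-1/2}\sum_\omega\varpi(\omega)\Xi_\omega$, which is a standard white noise. The limit is the chaos series in this noise whose kernels are $2^{-j/2}$ times the Brownian ones. It contains no parameter of the model, which proves (b).

In (c), the two polynomials use the same variables and cells and have the same limiting kernels. Their difference therefore tends to zero in $L^2$.

*The logarithm.* Write $Z=Z[1]$. We bound the variance of $\log Z$ by the overlap, in the spirit of Comets et al. (2003).

Let $\mu_i$ be the law of $s_i$ under the weighted path measure with row $i$ omitted. Restoring that row multiplies the total weight by $a_i=\sum_s\mu_i(s)w(Y_i(s))$. We have
$$(\log a_i)^2\le\frac{(a_i-1)^2}{a_i},\qquad E_0[(a_i-1)^4\mid\mu_i]\le C\chi^4\|\mu_i\|_2^4,\qquad E_0[a_i^{-2}\mid\mu_i]\le E_{\rm off}w^{-2}.$$
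The Efron-Stein and Cauchy-Schwarz inequalities now give
$${\rm Var}_0\log Z\le\sum_iE_0(\log a_i)^2\le C\chi^2\sum_iE_0\|\mu_i\|_2^2 .$$

With row $i$ restored, the law of $s_i$ is $\mu_iw/a_i$. At each site, conditionally on $\mu_i$,
$$E_0(w/a_i)^2\ge\big(E_0[a_i/w]\big)^{-2}\ge\big(E_0a_i^2\cdot E_{\rm off}w^{-2}\big)^{-1}\ge c .$$
Hence ${\rm Var}_0\log Z\le C\chi^2E_0\langle L\rangle$, where $\langle\cdot\rangle$ averages over two independent paths from the weighted measure.

By Jensen's inequality, for $\chi\le1$,
$$\chi^2\langle L\rangle\le2\log\big(Z^2\langle(1+\chi^2)^L\rangle\big)-4\log Z .$$
The argument of the first logarithm has mean $E_{\Lambda\otimes\Lambda}(1+\chi^2)^{2L}$, which is bounded by (B1). With $y=-E_0\log Z\ge0$, it follows that ${\rm Var}_0\log Z\le C_T(1+y)$.

The Paley-Zygmund inequality gives $P_0(Z\ge1/2)\ge c_T$. So
$$c_T(y-\log2)_+^2\le{\rm Var}_0\log Z\le C_T(1+y).$$
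This bounds both $y$ and the variance, and completes (a). □
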